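# The Approximability of Predicting Missing Infections by Counting Spanning Trees

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

To limit misinformation when data are missing, Budak, Agrawal and El Abbadi predict the infected set as the set of a given size whose induced subgraph has the most spanning trees. They argue from supermodularity that this problem takes polynomial time given an oracle. We study how well it can be approximated in directed networks with equal edge probabilities.

Suppose that αn of the n candidate nodes are infected, and that the input includes a tree of γn nodes joining the confirmed infections to the source, where 0 ≤ γ < α < 1. Let

$$\beta=\max\Big\{\gamma,\ \frac{\alpha(1-\alpha)}{1-\gamma}\Big\}.$$

For every ε > 0, approximation within $n^{(\beta-\varepsilon)n}$ is NP-hard. A randomized polynomial time algorithm achieves $n^{(\beta+\varepsilon)n}$ whenever α ≤ 3/8, and for every fixed α on acyclic networks. On undirected networks we prove hardness within $n^{\Omega(n)}$, which also rules out efficient sampling of subtrees of a given size unless NP = RP.

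**Categories and Subject Descriptors:** F.2.2 [Analysis of Algorithms and Problem Complexity]

**General Terms:** Theory, Algorithms

**Keywords:** misinformation, missing data, spanning trees, hardness of approximation

## 1. INTRODUCTION

A campaign against a rumor usually starts before anyone knows whom the rumor has reached. Effort spent on users who already believe it is wasted, and users who are wrongly written off go unprotected. Budak, Agrawal and El Abbadi [2] therefore begin with a prediction step. A cascade spreads along a tree, so they score each possible infected set by its weighted number of spanning trees and seek the best set of the right size.

They argue that this score is supermodular and conclude that polynomially many calls to an oracle suffice to maximize it. Lacking the oracle, they use a heuristic. This leaves open how much of the optimal score an efficient method can guarantee.

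In this work we show that it is very little. With equal edge probabilities and c infected nodes, Cayley's formula puts *every* feasible prediction within a factor $c^{c-2}$ of the optimum. We prove that a factor $c^{(1-\varepsilon)c}$ is NP-hard to achieve in directed networks. This holds even if the source is the only confirmed infection and the prediction may exceed its size limit by any constant factor. So unless P = NP, the oracle method cannot be implemented in polynomial time, nor replaced by a good approximation.

We then find the exact exponent as a function of how much of the network is infected and how much of the infection has been traced. The lower bound holds for all values of these fractions. A new algorithm matches it when at most 3/8 of the candidates are infected or the network is acyclic. For example, if only the source is known and c = αn ≤ 3n/8, the best possible ratio is $n^{(\alpha(1-\alpha)\pm\varepsilon)n}$, assuming NP ⊄ BPP. These are worst-case results and do not conflict with the experiments in [2].

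Section 2 reviews earlier work and Section 3 defines the problem. Section 4 proves the lower bounds, Section 5 gives the algorithm, and Section 6 concludes.

## 2. RELATED WORK

Much of the work following [2] concerns seed selection when the sources of the rumor are known. Simpson et al. [12] repair the shortest path characterization of saved nodes and give a faster algorithm. Tong et al. [13] prove hardness for many competing cascades. Our subject is the prediction step that precedes seed selection.

Cascade reconstruction has been studied under other objectives. Zong et al. [15] seek a single tree consistent with partial observations. Xiao et al. [14] show that exact infection probabilities are #P-hard to compute, and sample Steiner trees with no size constraint. Qiu et al. [10] show that approximating the probability of an SIR snapshot is NP-hard. These results give no approximation threshold for the objective of [2].

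The closest optimization result is by Li et al. [9], who add *edges* to a connected graph to maximize its number of spanning trees. They approximate the logarithmic gain within 1 − 1/e − ε and prove exponential inapproximability. We choose *nodes*, obtain a superexponential gap, and identify the constant in its exponent. Jerrum [7] proved that counting subtrees exactly is #P-complete, and Fredes and Marckert [5] study how to sample a uniform subtree of a given size. Corollary 4.4 shows that this sampling problem is intractable on general graphs.

Our proofs borrow several ideas. Claim 1 is a robust variant of the hypergraph covering gap of Dinur et al. [4]. It uses biased long codes as they do, and is easier because we allow large hyperedges. Recursive composition with equal total cost at each level is familiar from the work of Halperin and Krauthgamer [6] on group Steiner trees. Splitting a tree and keeping a profitable part is a standard device for budgeted Steiner problems [8].

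## 3. PREDICTION OF MISSING DATA

### 3.1 Cascades and Trees

Let G be a simple directed graph with source s. Delete the nodes known to be uninfected, and then those unreachable from s. Let n be the number of remaining nodes, the *candidates*.

A set S containing s is *rooted* if all its nodes are reachable from s inside S. Let τ(S) be the number of spanning trees of G[S] directed away from s. The matrix tree theorem computes τ(S) in polynomial time. It also lets us sample such a tree uniformly, by deciding one edge at a time. Define the *score* of a rooted set by

$$h(S)=\frac{\ln\tau(S)}{n\ln n},\qquad\text{so that}\qquad 0\le h(S)\le |S|/n .$$

We use two elementary facts.

* If S ⊆ S′ are rooted, then τ(S) ≤ τ(S′), since the extra nodes can be attached by fixed edges. In particular, a rooted set can be grown to any larger size up to n without loss.
* τ(S) is at most the product of the in-degrees in G[S] of the nodes other than s. Equality holds if G is acyclic.

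### 3.2 Problem Definition

We are given a set $\Lambda_{given}\ni s$ of confirmed infections and a size c. A set is *feasible* if it is rooted, contains $\Lambda_{given}$, and has c nodes. The *spanning tree prediction problem (STP)* is to maximize τ over feasible sets. We write τ* for the optimum.

Deciding whether a feasible set exists is the NP-hard Steiner tree problem. To separate that difficulty from the objective, we let the input include a *trace*: a rooted set $K_0\supseteq\Lambda_{given}$ with at most c nodes. The heuristic of [2] also begins by connecting the confirmed infections. Throughout,

$$\alpha=\frac cn,\qquad \gamma=\frac{|K_0|}{n},\qquad u=1-\alpha,\qquad \beta=\max\Big\{\gamma,\frac{\alpha u}{1-\gamma}\Big\}.$$

Since αu − γ(1−γ) = (α−γ)(u−γ), the second term attains the maximum when γ ≤ u, and the first otherwise.

STP is the problem of [2, Section 6.1.1], with the root fixed and all edge probabilities equal. Our bounds also apply to two variants.

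* If the probabilities differ by a factor $n^{o(1)}$, the rescaled weighted count of [2] is within $n^{o(n)}$ of τ.
* If they all equal p, a completed independent cascade infects exactly the feasible set S with probability between $\tau(S)p^{c-1}(1-p)^{n^2}$ and $\tau(S)p^{c-1}$. For p = O(1/n), the true likelihood is therefore proportional to τ up to a factor $2^{O(n)}$.

## 4. HARDNESS OF PREDICTION

We build networks in which nearly all spanning trees come from dense groups of nodes, and the groups are reached through long paths. In yes-instances a small fraction of the paths reaches every group. In no-instances, reaching any fraction of the groups requires about the same fraction of all the paths, measured by length.

### 4.1 A Covering Gap

We use the following form of the Label Cover theorem [1, 11]. An instance is a biregular bipartite graph with sides X and Y and a map $\pi_{vw}:[R]\to[R]$ for each edge vw, where v ∈ X. A labeling ℓ satisfies vw if $\pi_{vw}(\ell(v))=\ell(w)$. For every ζ > 0 there is an R for which it is NP-hard to distinguish satisfiable instances from those where every labeling satisfies at most a ζ fraction of the edges.

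CLAIM 1. *Let δ = 1/Q for an integer Q ≥ 2. There is an η > 0 such that, given m sets whose union has q elements, it is NP-hard to distinguish these cases:*

* *Yes: some δm sets cover all the elements.*
* *No: every choice of at most (1−δ)m sets misses at least ηq elements.*

PROOF. Let $L=\lceil Q\ln(2Q)\rceil$ and take a Label Cover instance with ζ = δ²/(9L²). Create a set named (v, ω) for each v ∈ X and $\omega\in[Q]^R$. For nonempty $\mathcal F\subseteq[Q]^R$, let

$$\mathrm{list}(\mathcal F)=\{a\in[R]:\ \omega_a\ne1\text{ for all }\omega\in\mathcal F\}.$$

The density of $\mathcal F$ is at most $(1-\delta)^{|\mathrm{list}(\mathcal F)|}$.

A *wedge* is a triple (v, w, v′) in which vw and v′w are edges, possibly equal. Create an element for each wedge and each pair of nonempty families $\mathcal F,\mathcal F'$ such that

$$\pi_{vw}(\mathrm{list}(\mathcal F))\cap\pi_{v'w}(\mathrm{list}(\mathcal F'))=\emptyset .$$

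It belongs to the sets (v, ω) with $\omega\in\mathcal F$ and (v′, ω) with $\omega\in\mathcal F'$. Each wedge has at most $4^{Q^R}$ elements.

If ℓ satisfies every edge, choose the δm sets with $\omega_{\ell(v)}=1$. A missed element would have ℓ(v) and ℓ(v′) in its two lists. Both project to ℓ(w), a contradiction.

Now take a no-instance and choose at most (1−δ)m sets. Let $\mathcal F_v$ consist of the ω for which (v, ω) is not chosen, and call v *good* if $\mathcal F_v$ has density at least δ/2. At least a δ/2 fraction of X is good, and each good vertex has a list of size at most L. By biregularity and convexity, at least a δ²/4 fraction of the wedges have two good ends.

Suppose a δ²/8 fraction of all wedges had good ends with intersecting projected lists. Label each good vertex with a random member of its list, if there is one, and label the rest of X arbitrarily. Give each w the projected label of a random neighbor. This satisfies an expected fraction of at least δ²/(8L²) > ζ of the edges, which is impossible.

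Hence at least a δ²/8 fraction of the wedges have a missed element, namely the one for $(\mathcal F_v,\mathcal F_{v'})$. Take $\eta=\delta^2/(8\cdot4^{Q^R})$. □

### 4.2 Directed Networks

THEOREM 4.1. *Fix rationals 0 ≤ γ < α < 1 and ε > 0. It is NP-hard to approximate STP within $n^{(\beta-\varepsilon)n}$, even on acyclic networks with c = (α+o(1))n, $K_0=\Lambda_{given}$ and $|K_0|=(\gamma+o(1))n$. When γ = 0, the source is the only confirmed infection.*

PROOF. Let x = α − γ if γ ≤ u, and x = 0 otherwise. In both cases

$$x(u-\gamma)\ge0\qquad\text{and}\qquad \beta=\frac{(\gamma+x)u}{u+x}.\tag{1}$$

Take a small δ = 1/Q with 2δ ≤ α − γ, and a set system from Claim 1. Put x′ = max{x, 2δ} and H = ⌈1/(ηδ)⌉. Choose a polynomially bounded $N\ge(Hmq^H)^{2/\delta}$ that makes all the sizes below integers. We may assume N is large.

*The network.* Besides s, there are five kinds of nodes.

1. **Junctions.** For 0 ≤ i ≤ H, every string $w\in[q]^i$ is a junction of level i. Their total number is J = o(N).
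2. **Stem.** A directed path with (α−γ−x′)N internal nodes leads from s to the junction of level 0.
3. **Lanes.** For each junction w of level i < H and each of the m sets, a directed path of $(u+\delta)N/(Hmq^i)$ new nodes leaves w. Its last node has an edge to the junction we for each element e of that set. Every level thus has (u+δ)N/H lane nodes.
4. **Crowds.** Each junction of level H has an ordered crowd of $A=(x'-\delta)N/q^H$ nodes. A crowd node has edges from that junction and from all earlier nodes of its crowd.
5. **Witnesses.** Each crowd has $\gamma N/q^H$ witnesses. A witness has edges from s and from every node of that crowd.

The network is acyclic and has n = N + J + 1 nodes, all reachable from s. Let c = αN + J + 1, and let $\Lambda_{given}=K_0$ consist of s and the witnesses.

*Yes-instances.* At each junction of level less than H, take the lanes of a cover by δm sets. Take all nodes that are not in lanes as well. This set is rooted. It has at most δN lane nodes, so its size is at most c. Since $A/e\ge n^{1-\delta}$, multiplying in-degrees gives

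$$\tau^*\ge (A!)^{q^H}A^{\gamma N}\ge (A/e)^{(\gamma+x'-\delta)N}\ge n^{(\gamma+x-3\delta)n}.\tag{2}$$

*No-instances.* Let S be any rooted set. Let $\phi_i$ be the fraction of level-i junctions in S, put $\phi=\phi_H$, and let ψ be the fraction of crowd nodes in S. Then ψ ≤ φ. In G[S], only junctions, crowd nodes, and witnesses of reached crowds can have in-degree above one. Therefore

$$h(S)\le\gamma\phi+x\psi+2\delta.\tag{3}$$

Call a junction of level i < H *deficient* if it lies in S and at most (1−δ)m of its lanes lie wholly in S. At most (1−η)q of its children are then in S. If $\nu_i$ is the fraction of level-i junctions that are deficient, we have $\phi_{i+1}\le\phi_i-\eta\nu_i$. Summing gives $\sum_i\nu_i\le1/\eta\le\delta H$. So the number of lane nodes in S is at least

$$(1-\delta)\frac{(u+\delta)N}{H}\sum_{i<H}(\phi_i-\nu_i)\ \ge\ (u+\delta)(\phi-2\delta)N .$$

Adding the crowds, we get

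$$\#\{\text{lane and crowd nodes in }S\}\ \ge\ (u\phi+x\psi-3\delta)N.\tag{4}$$

Suppose S is feasible and φ > 0. Then S contains the stem and all witnesses, so the left side of (4) is at most x′N + J ≤ (x+3δ)N. It follows that

$$u\phi+x\psi\le x+6\delta,\tag{5}$$

which also holds when φ = 0. By (1),

$$(\gamma+x)(u\phi+x\psi)-(u+x)(\gamma\phi+x\psi)=x(u-\gamma)(\phi-\psi)\ge0 .$$

Together with (3) and (5), this gives

$$h(S)\le\frac{(\gamma+x)(x+6\delta)}{u+x}+2\delta .$$

By (1) and (2), the optimal scores in the two cases differ by at least β − 11δ/u. Choose δ < εu/11. □

The size c is only an estimate in [2], and predictions there are judged by precision and recall. The hardness survives both changes.

COROLLARY 4.2. *Fix ε > 0, and consider acyclic networks in which only the source is known.*

*(a) For every constant C ≥ 1, it is NP-hard to distinguish $\tau^*\ge c^{(1-\varepsilon)c}$ from the case where every rooted set of at most Cc nodes has $\tau\le c^{\varepsilon c}$.*

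*(b) Fix a rational α ∈ (0,1) and let c = (α+o(1))n. Unless P = NP, no polynomial time algorithm always returns a feasible set that shares at least (α+ε)c nodes with some optimal set.*

PROOF. Use the construction with γ = 0, so that x = α and u + x = 1.

(a) In a no-instance, (4) and ψ ≤ φ give ψ ≤ |S|/N + 3δ. If |S| ≤ Cc, then (3) gives h(S) ≤ Cα² + 6δ. In a yes-instance, (2) gives a score of at least α − 3δ. Choose α ≤ ε/(4C) and then δ much smaller than εα.

(b) In a yes-instance an optimal set has score at least α − 3δ. Only junctions and crowd nodes have in-degree above one, so all but 4δn of its nodes are crowd nodes. The algorithm's output would therefore contain at least (α² + εα − 5δ)N crowd nodes. In a no-instance, (5) limits every feasible set to (α² + 6δ)N crowd nodes. For δ < εα/11, counting them distinguishes the cases. □

The value α in part (b) is the expected precision and recall of a uniformly random set of c nodes.

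### 4.3 Undirected Networks

THEOREM 4.3. *There is a constant κ > 0 such that approximating STP within $n^{\kappa n}$ is NP-hard on undirected networks in which only the source is known.*

PROOF. For some θ ∈ (0,1), it is NP-hard to distinguish cubic graphs with a vertex cover of size k from those whose covers all have size at least (1+θ)k [3]. Let the graph have q edges, and hence 2q/3 vertices. We may assume q/3 ≤ k ≤ 2q/3 and that q is large. Put $L=q^{\lceil40/\theta\rceil}$.

The junctions are s, the vertices and the edges, J in total. Join s to every vertex, and every vertex to each incident edge, by a lane with L internal nodes. Place each edge junction in a clique with L new nodes. Then n ≤ 4qL. Let c = (k+2q)L + J.

Given a cover of size k, take its k lanes from s, one lane from the cover to each edge, and all the cliques. Cayley's formula gives $\tau^*\ge(L+1)^{(L-1)q}$, so

$$\log_n\tau^*\ge(1-\theta/36-o(1))\,qL .$$

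In a no-instance, let a feasible set S contain k′ vertex junctions, q − t edge junctions and ν new clique nodes. These k′ vertices cover the q − t edges, so k′ + t ≥ (1+θ)k. Connecting the junctions requires at least k′ + q − t complete lanes. Hence

$$\nu\le(q-t)L\qquad\text{and}\qquad \nu\le c-(k'+q-t)L\le(q+2t-\theta k)L+J .$$

Adding twice the first inequality to the second gives ν ≤ (1−θ/9)qL + J. Lane nodes have degree at most two, so $\tau(S)\le2^nn^{\nu+J}$ and

$$\log_n\tau^*\le(1-\theta/9+o(1))\,qL .$$

The two bounds differ by more than θn/50. □

COROLLARY 4.4. *Unless NP = RP, no randomized polynomial time algorithm, given an undirected graph, s and c, samples a c-node subtree containing s within total variation distance 1/2 of uniform.*

PROOF. The node set S of a uniform subtree has probability proportional to τ(S). There are at most $2^n$ sets, so $\tau(S)\ge\tau^*/2^{n+2}$ with probability at least 3/4. The sampler would find such a set with probability at least 1/4. Computing τ(S) would then certify the yes-instances of Theorem 4.3. □

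## 5. A MATCHING ALGORITHM

The algorithm cuts a random spanning tree into a few pieces and keeps the best ones. The pieces must be reconnected to the source, which may take long paths. We show that if long paths are needed, then the optimum is correspondingly small.

### 5.1 Two Facts about Trees

CLAIM 2. *Let T be a rooted tree with at most n nodes and let t ≥ 1 be an integer. In polynomial time, its nonroot nodes can be partitioned into at most n/t + 1 pieces $P_j$ of size less than 2t. Each piece has an anchor $r_j\notin P_j$ such that $P_j\cup\{r_j\}$ is a subtree of T with root $r_j$.*

PROOF. Choose a deepest node r with at least t proper descendants. Each of its child subtrees has at most t nodes. Collect such subtrees until their total size reaches t, and remove them as one piece with anchor r. Repeat. When fewer than t nonroot nodes remain, they form a last piece anchored at the root. □

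CLAIM 3. *Fix a constant λ. Let U be a set of at most λ nodes, and let K be a smallest rooted set containing U. Then K can be found in polynomial time, and every rooted S ⊇ U satisfies*

$$h(S)\le\frac{|S|-|K|}{n}+o(1).$$

PROOF. In a spanning tree T of S, the paths from s to U form a subtree. Splitting it at U and at its branching nodes gives at most 2λ edge-disjoint directed paths, with endpoints $(a_i,b_i)$. Replacing each by a shortest path in G gives a rooted set containing U, so

$$\sum_i\mathrm{dist}(a_i,b_i)\ge|K|-1 .$$

The same replacement, applied with S = K, shows that a smallest set can be found by trying all lists of at most 2λ endpoint pairs.

For each i and each $1\le t\le \mathrm{dist}(a_i,b_i)$, consider the first node of the i-th path whose distance from $a_i$ in G is t. Its parent is at distance t − 1. Mark the edge between them. This marks at least |K| − 1 distinct edges of T.

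We now count the trees. There are $n^{O(\lambda)}$ lists of endpoints. If $n_t$ nodes are at distance t from $a_i$, the marked edges of the i-th path can be chosen in at most $\prod_t n_{t-1}n_t\le4^n$ ways, because $n_t\le2^{n_t}$. At most |S| − |K| nodes still need a parent, and each has at most n choices. Thus $\tau(S)\le2^{O(\lambda n)}n^{|S|-|K|}$. □

### 5.2 The Algorithm and Its Guarantee

Figure 1 gives the algorithm. Its parameter δ is the reciprocal of an integer.

```
1: Record K₀.
2: for each set U with s ∈ U and |U| ≤ δ⁻² + 2 do
3:    K = a smallest rooted set containing U
4:    W = K ∪ {nodes at distance at most 2⌈δ²n⌉ from U}
5:    Sample a uniform spanning tree of W directed away from s
6:    Cut it by Claim 2, with t = ⌈δn⌉, into pieces Pⱼ with anchors rⱼ
7:    B = K ∪ {a shortest path from U to each anchor outside K}
8:    for each subset I of the pieces do
9:       Record K₀ ∪ B ∪ (the pieces in I) if it has at most c nodes
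10: Grow the recorded set with the largest τ to c nodes and output it
```

**Figure 1: Prediction by cutting a random spanning tree**

THEOREM 5.1. *For every ε > 0 there is a randomized polynomial time algorithm that, with probability at least 2/3, returns a feasible set S with $\tau(S)\ge\tau^*/n^{(\beta+\varepsilon)n}$ on every instance of STP for which either (i) α ≤ 3/8, or (ii) G is acyclic and α ≤ 1 − ε.*

PROOF. For fixed δ, Figure 1 runs in polynomial time. Every recorded set is rooted and contains $\Lambda_{given}$. Small instances can be solved by enumeration, so assume n is large. Let S* be optimal and y = h(S*). We must show that some recorded set has score at least y − β − ε.

*The right iteration.* Apply Claim 2 to a spanning tree of S* with t = ⌈δ²n⌉. Consider the iteration in which U consists of s and these anchors. Then W is rooted and contains S*, so h(W) ≥ y. Put d = |K|/n and x = α − γ − d. Claim 3 gives

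$$y\le\alpha-d+\delta=\gamma+x+\delta.\tag{6}$$

If x ≤ 5δ, then y ≤ β + 6δ and $K_0$ suffices. So assume x > 5δ. Line 6 produces at most 1/δ + 1 pieces, and therefore |B| ≤ (d+5δ)n.

*Cutting loses little.* Let $\tau_j$ count the spanning trees of $G[P_j\cup\{r_j\}]$ directed away from $r_j$, and let $h_j=\ln\tau_j/(n\ln n)$. An outcome of line 6 is a partition into a bounded number of pieces, together with their anchors. The number M of outcomes is thus $2^{O(n)}$.

At most $\prod_j\tau_j$ trees lead to any one outcome. Hence the outcomes with $\prod_j\tau_j<\tau(W)/(4M)$ have total probability at most 1/4. Outside this event,

$$\sum_jh_j\ge y-\delta .$$

*Reconnecting the pieces.* Fix a spanning tree of the rooted set B. In each selected piece choose any of its $\tau_j$ trees, and keep the parents it assigns to $P_j\setminus B$. Following parents from such a node leads into B, at the latest at $r_j$, and from there to s. The result is a spanning tree of the union of B and the selected pieces.

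Piece j offers at least $\max\{1,\ \tau_j/n^{|P_j\cap B|}\}$ distinct choices, and adding $K_0$ cannot reduce τ. So the set in line 9 has score at least $\sum_{j\in I}v_j$, where

$$v_j=\max\{0,\ h_j-|P_j\cap B|/n\},\qquad \sum_jv_j\ge y-d-6\delta.\tag{7}$$

If G is acyclic, the in-degree formula lets us use $v_j=h_j$ instead, and then $\sum_jv_j\ge y-\delta$. In either case $v_j\le3\delta$ and $\sum_jv_j\le1$.

*Selecting the pieces.* Let $F=K_0\cup B$, and give piece j the cost $|P_j\setminus F|$. The costs sum to at most n − |F|. The available budget is c − |F| ≥ (x−5δ)n, and

$$\frac{c-|F|}{n-|F|}\ \ge\ \rho-\frac{5\delta}{u},\qquad\text{where }\rho=\frac{x}{x+u}.$$

An optimal fractional knapsack solution collects at least this fraction of the total value and splits at most one piece. Dropping that piece leaves a recorded set of score at least

$$\rho\sum_jv_j-O(\delta/u).\tag{8}$$

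*Case (ii).* By (6) and (8), the loss in score is at most

$$(1-\rho)(\gamma+x)+O(\delta/u)=\frac{(\gamma+x)u}{x+u}+O(\delta/u).$$

The fraction is monotone in x on [0, α−γ]. Its values at the endpoints are γ and αu/(1−γ), so it is at most β.

*Case (i).* Here γ ≤ α ≤ u, so β = αu/(1−γ) = αu/(x+d+u). By (6), (7) and (8), the loss is at most

$$(1-\rho)(\alpha-d)+\rho d+O(\delta/u)=\frac{\alpha u-d(u-x)}{x+u}+O(\delta/u).$$

Since β(x+u) = αu − dβ, the fraction is at most β provided that x + β ≤ u. With k = α − γ, we have

$$x+\beta\le k+\frac{\alpha u}{k+u}.$$

The right side is convex in k on [0, α]. At k = 0 it equals α ≤ u. At k = α it equals α + αu, which is at most u because α ≤ 3/8 < (5/8)² ≤ u². Hence x + β ≤ u.

In both cases u ≥ min{ε, 5/8}, so a sufficiently small δ, depending only on ε, completes the proof. □

## 6. CONCLUSION

We have bounded how far the spanning tree predictor of Budak, Agrawal and El Abbadi can be made efficient. For directed networks with equal probabilities and a supplied trace, the approximation threshold is $n^{\beta n}$ when at most 3/8 of the candidates are infected. The same threshold holds on acyclic networks for every infected fraction. As that fraction tends to zero, the best achievable exponent approaches that of an arbitrary feasible guess.

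Two constants remain undetermined. For networks with cycles and α > 3/8, the lower bound holds but we have not proved a matching upper bound. For undirected networks, the best ratio is $n^{\Theta(n)}$, and the constant in the exponent is open.

## 7. REFERENCES

[1] S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy. Proof verification and the hardness of approximation problems. *J. ACM*, 45(3), 1998.

[2] C. Budak, D. Agrawal, and A. El Abbadi. Limiting the spread of misinformation in social networks. In *WWW*, 2011.

[3] M. Chlebík and J. Chlebíková. Complexity of approximating bounded variants of optimization problems. *Theoret. Comput. Sci.*, 354(3), 2006.

[4] I. Dinur, V. Guruswami, S. Khot, and O. Regev. A new multilayered PCP and the hardness of hypergraph vertex cover. *SIAM J. Comput.*, 34(5), 2005.

[5] L. Fredes and J.-F. Marckert. Models of random subtrees of a graph. *Probability Surveys*, 20, 2023.

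[6] E. Halperin and R. Krauthgamer. Polylogarithmic inapproximability. In *STOC*, 2003.

[7] M. Jerrum. Counting trees in a graph is #P-complete. *Inform. Process. Lett.*, 51(3), 1994.

[8] D. S. Johnson, M. Minkoff, and S. Phillips. The prize collecting Steiner tree problem: theory and practice. In *SODA*, 2000.

[9] H. Li, S. Patterson, Y. Yi, and Z. Zhang. Maximizing the number of spanning trees in a connected graph. arXiv:1804.02785, 2018.

[10] R. Qiu, D. Wang, L. Ying, H. V. Poor, Y. Zhang, and H. Tong. Reconstructing graph diffusion history from a single snapshot. In *KDD*, 2023.

[11] R. Raz. A parallel repetition theorem. *SIAM J. Comput.*, 27(3), 1998.

[12] M. Simpson, V. Srinivasan, and A. Thomo. Reverse prevention sampling for misinformation mitigation in social networks. In *ICDT*, 2020.

[13] G. Tong, W. Wu, and D.-Z. Du. On misinformation containment in online social networks. In *NeurIPS*, 2018.

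[14] H. Xiao, C. Aslay, and A. Gionis. Robust cascade reconstruction by Steiner tree sampling. In *ICDM*, 2018.

[15] B. Zong, Y. Wu, A. K. Singh, and X. Yan. Inferring the underlying structure of information cascades. In *ICDM*, 2012.
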